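\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acl}{\operatorname{acl}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Identifying Markov chain choice models from conversion rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether the Markov chain choice model can be identified by a seller who sees only whether each customer buys, and never what is bought. Reversing the chain in time leaves these conversion rates unchanged. The main result is that, for almost every model with at least five products, this is the only ambiguity. Assortments of at most three products suffice when there are six or more products, and these thresholds are sharp. With $n\ge 39$ products, assortments of a single size $r$ suffice exactly when $3\le r\le n-3$. Expected revenues can be used in place of conversion rates, and then the model is determined uniquely unless offering every product is optimal. Some models must be excluded: every multinomial logit model shares its conversion rates with an $(n-1)$-dimensional family of Markov chain models.
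\end{abstract}

\section{Introduction}

A seller who plans assortments needs a model of how customers substitute one product for another. In the Markov chain choice model (MCCM) of \citet{BGG}, a customer walks at random among the products until she reaches one that is on offer or gives up. The model contains the multinomial logit model, and its unconstrained assortment problem can be solved in polynomial time. With $n$ products it has $n^2$ parameters, most of which describe substitution between a particular pair of products.

These parameters have to be learned from data. \citet{BGG} recover them from the choice probabilities of assortments of sizes $n-1$ and $n$. \citet{GH} show that any two consecutive sizes $r,r+1$ with $r\ge2$ will do. Later work treats likelihood-based estimation \citep{ST}, panel data \citep{ABL}, and the design of assortment experiments \citep{YMZ}. In all of this work, the seller sees which product was chosen. But a platform that displays an assortment and refers the customer elsewhere may learn only whether a sale took place, and an experiment may record only its conversion rate or its revenue. The linear equations of Gupta and Hsu cannot be formed from such data, because their coefficients involve the choice probabilities of individual products.

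In this paper, we show that one bit per customer is nevertheless enough. The conversion rates of assortments with at most three products determine almost every MCCM with $n\ge6$, up to time reversal. When $n$ is large, the conversion rates of a single assortment size do the same. Thus we use one assortment size where Gupta and Hsu use two, and one number per assortment where they use the whole choice distribution. Their theorem covers every model, whereas ours excludes a set of measure zero. We show that such an exclusion is unavoidable.

The conversion rates of all assortments carry the same information as the law of the \emph{set} of states visited by the chain, so our results also say that this law generically determines an absorbing chain up to reversal. \citet{RFN} fit Markov chains to such unordered sets by expectation-maximization. The closest identification result we know is that of \citet{Pem}, who relates the law of the occupation times of a chain to time reversal and principal minors. Our data record only which occupation times are non-zero. The algebraic antecedent is the theorem of \citet{Loewy} that, under a rank condition, the principal minors of a matrix determine it up to diagonal similarity and transposition; see \citet{CGGR} for the general case. Conversion rates reveal only certain ratios of principal minors, so those theorems do not apply.

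\section{Model and notation}

The products are $\cN=\{1,\dots,n\}$ with $n\ge2$, and state $0$ is the ``no purchase'' option. A \emph{model} consists of an initial distribution $\lambda$ and a transition matrix $\rho$ on $\cN\cup\{0\}$. As in \citet{GH}, state $0$ is absorbing, $\rho_{ii}=0$ for $i\in\cN$, and $\tilde\rho=(\rho_{ij})_{i,j\in\cN}$ is irreducible. We also require $\lambda_0<1$ and $\rho_{i0}>0$ for some $i\in\cN$; otherwise all non-empty assortments have the same conversion rate.

Given a non-empty assortment $S\subseteq\cN$, let $\pi(j,S)$ be the probability that $j$ is the first state of $S\cup\{0\}$ visited by the chain. The \emph{conversion rate} of $S$ is $1-\pi(0,S)$.

Let $G=(I-\tilde\rho)^{-1}$, and let $u_j=\sum_{i\in\cN}\lambda_iG_{ij}>0$ be the expected number of visits to $j$ when nothing is offered. The \emph{reversal} of the model has parameters
\[
\lambda^*_0=\lambda_0,\qquad \lambda^*_i=u_i\rho_{i0},\qquad \rho^*_{ij}=\frac{u_j\rho_{ji}}{u_i},\qquad \rho^*_{i0}=\frac{\lambda_i}{u_i}\qquad(i,j\in\cN).
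\]
It traverses the same paths backwards, so it has the same conversion rates. A family of assortments \emph{identifies a model up to reversal} if the model and its reversal are the only models with those conversion rates on the family.

A model is \emph{positive} if $\lambda_i>0$ for all $i$ and $\rho_{ij}>0$ for all $i\in\cN$ and $j\neq i$. It is \emph{generic} if its $n^2$ free parameters, $\lambda_i$ and $\rho_{ij}$ for distinct $i,j\in\cN$, are algebraically independent over $\Q$. Almost every model is generic, and generic models are positive. Competing models are never assumed to be generic.

We write $K_S$ for the principal submatrix of $K$ indexed by $S$, $\one$ for the all-ones vector, and $J=\one\one^\top$. A complex matrix is \emph{regular} if all its principal minors are non-zero, and \emph{generic} if its entries are algebraically independent over $\Q$.

\section{Main results}

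\begin{theorem}\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\ge6$, the assortments of size at most three identify every generic model up to reversal. Algorithm~\ref{alg} recovers the model and its reversal from $O(n^2)$ of their conversion rates, using $O(n^3)$ arithmetic operations and one square root.
\item[(b)] If $n=5$, the assortments of size at most four identify every generic model up to reversal. Those of size at most three fail to do so on a non-empty open set of models.
\item[(c)] On any family of fewer than $n^2$ assortments, every generic model shares its conversion rates with a continuum of models. This applies to all assortments when $n\le4$, and to the assortments of size at most two for every $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:single}
If $3\le r\le n-20$ or $20\le r\le n-3$, the assortments of size exactly $r$ identify every generic model up to reversal. For $n\ge39$, they do so if and only if $3\le r\le n-3$.
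\end{theorem}

Given prices $p_1,\dots,p_n>0$, let $R(S)=\sum_{j\in S}p_j\pi(j,S)$ be the expected revenue. Revenue data usually remove the last ambiguity.

\begin{theorem}\label{thm:revenue}
Fix known prices and one of the identifying families in Theorems~\ref{thm:small} and~\ref{thm:single}. For almost every model, the values of $R$ on the family determine $R$ on all assortments, and at most one other model has these values. There is no other such model unless $\cN$ maximizes $R$.
\end{theorem}

The exceptional models include the most familiar one.

\begin{proposition}\label{prop:logit}
For any weights $w_1,\dots,w_n>0$, there is an $(n-1)$-dimensional family of positive models with $\pi(0,S)=1/(1+\sum_{i\in S}w_i)$ for every $S$.
\end{proposition}

All of the proofs use the \emph{Martin kernel} $K_{ij}=G_{ij}/u_j$ of the model \citep[cf.][]{BPP}. Its inverse is $L=\diag(u)(I-\tilde\rho)$, so
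\begin{equation}\label{eq:recover}
\lambda_j=\sum_{i\in\cN}L_{ij},\qquad \rho_{ij}=-L_{ij}/L_{ii}\quad(i\ne j).
\end{equation}
Hence $K$ determines the model, $K$ is generic exactly when the model is, and the reversal has kernel $K^\top$. Equation~\eqref{eq:recover} also shows that $K$ is the kernel of a positive model if and only if $K^{-1}$ has negative off-diagonal entries, positive row and column sums, and total sum less than one. We call such $K$ \emph{admissible}. This is an open condition.

\begin{lemma}\label{lem:kernel}
The kernel of every model is regular, and $(\pi(j,S))_{j\in S}=\one^\top K_S^{-1}$. In particular, the conversion rate of $S$ is
\[
f_S(K):=\one^\top K_S^{-1}\one .
\]
\end{lemma}
\begin{proof}
The matrix $L$ is a non-singular M-matrix, so its principal minors, and those of its inverse, are positive. Decomposing the visits to $j\in S$ according to the first entrance to $S$ gives $u_j=\sum_{i\in S}\pi(i,S)G_{ij}$. Divide by $u_j$.
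\end{proof}

The quantity $f_S(K)$ is the \emph{magnitude} of $K_S$ in the terminology of \citet{Lei}. Our problem is therefore to recover a matrix from the magnitudes of its principal submatrices.

\begin{algorithm}[t]
\caption{Parameter recovery from conversion rates ($n\ge6$)}\label{alg}
\begin{algorithmic}[1]
\FOR{each pair $i<j$}
\STATE Choose a set of six products containing $1,2,i,j$. From the conversion rates of its $41$ non-empty subsets of size at most three, compute
\[
\sigma_{ij}=K_{ij}+K_{ji},\qquad \delta_{ij}=(K_{ij}-K_{ji})(K_{12}-K_{21})
\]
using the fixed rational functions of Section~\ref{sec:alg}.
\ENDFOR
\STATE Set $\hat K_{ii}=1/f_{\{i\}}$, and for $i<j$ set $\hat K_{ij},\hat K_{ji}=\frac12\bigl(\sigma_{ij}\pm\delta_{ij}/\sqrt{\delta_{12}}\bigr)$.
\RETURN the two models obtained from $\hat K$ and $\hat K^\top$ by Equation~\eqref{eq:recover}.
\end{algorithmic}
\end{algorithm}

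\section{Proof of Theorem~\ref{thm:small}}

\subsection{Proof strategy}

We prove the identification claims in the following matrix form: if $K$ is generic, $K'$ is regular, and $f_S(K')=f_S(K)$ on the given family, then $K'\in\{K,K^\top\}$.

First we show that the data on five products leave only finitely many possibilities. Comparing overlapping sets then shows that the $2\times2$ principal blocks of $K'$ depend algebraically only on the corresponding entries of $K$ and its diagonal. This use of redundancy is in the spirit of the theorem of \citet{Tan} that vertex-redundantly rigid graphs are globally rigid. What remains is a functional equation on three products, which we solve completely.

For a list $Z$ of complex numbers, let $\acl(Z)$ be the algebraic closure of $\Q(Z)$ in $\C$. We use two standard facts.
\begin{enumerate}
\item[(F1)] Rational functions over $\Q$ are algebraically independent if and only if their Jacobian has full row rank at some point. In that case their values at a generic point are algebraically independent.
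\item[(F2)] If $Z_1,Z_2$ are subsets of an algebraically independent set, then $\acl(Z_1)\cap\acl(Z_2)=\acl(Z_1\cap Z_2)$.
\end{enumerate}

\subsection{Independence of the equations on five products}

\begin{lemma}\label{lem:five}
Let $n=5$.
\begin{enumerate}
\item[(a)] The $25$ functions $f_S$ with $1\le|S|\le3$ are algebraically independent.
\item[(b)] For any pair $e$, the $23$ functions $f_S$ with $S\neq\emptyset$ and $e\not\subseteq S$ are algebraically independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $f_{\{i\}}=1/K_{ii}$, it suffices to fix the diagonal at $1$ and consider the sets with $|S|\ge2$. Write $K=I-B$, where $B$ is small and has zero diagonal. Then $f_S=\sum_{k\ge0}\one^\top B_S^k\one$ is the total weight of the walks in $S$. Both families are closed under taking non-empty subsets, so we may replace $f_S$ by
\[
g_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|S\setminus T|}f_T,
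\]
the total weight of the walks whose vertex set is exactly $S$. The shortest such walks are Hamiltonian paths. Hence
\begin{equation}\label{eq:limit}
\varepsilon^{1-|S|}g_S(I-\varepsilon B)=H_S(B)+O(\varepsilon),\qquad
H_S(B):=\sum_{\substack{(i_1,\dots,i_k)\\ \text{ordering of }S}}B_{i_1i_2}\cdots B_{i_{k-1}i_k},
\end{equation}
and the left side is analytic in $(\varepsilon,B)$ near $\varepsilon=0$. So it suffices to find a point where the Jacobian of the $H_S$ is non-singular.

Write $B=Y+A$ with $Y$ symmetric and $A$ antisymmetric. Pairing each path with its reverse gives $H_{\{i,j\}}=2Y_{ij}$ and
\[
H_{\{i,j,k\}}=2Q_{ijk}(A)+2(Y_{ij}Y_{jk}+Y_{jk}Y_{ki}+Y_{ki}Y_{ij}),\qquad
Q_{ijk}(A):=A_{ij}A_{jk}+A_{jk}A_{ki}+A_{ki}A_{ij}.
\]
The pairs determine $Y$, so we need only differentiate the remaining functions in $A$, with $Y$ fixed.

Label the products by $\mathbb{Z}_5$. Let $A(\alpha,\beta)$ be the antisymmetric matrix with $A_{i,i+1}=\alpha$ and $A_{i,i+2}=\beta$, and put $a_i=dA_{i,i+1}$ and $b_i=dA_{i,i+2}$. At $A(\alpha,\beta)$, the ten triples give
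\begin{equation}\label{eq:circ}
\begin{aligned}
Q_{i,i+1,i+2}&=\alpha^2-2\alpha\beta, & dQ_{i,i+1,i+2}&=(\alpha-\beta)(a_i+a_{i+1})-2\alpha b_i,\\
Q_{i,i+2,i+4}&=\beta^2+2\alpha\beta, & dQ_{i,i+2,i+4}&=(\alpha+\beta)(b_i+b_{i+2})+2\beta a_{i+4}.
\end{aligned}
\end{equation}
At $(\alpha,\beta)=(1,0)$, the kernel of the Jacobian is given by $b_i+b_{i+2}=0$ and $a_i+a_{i+1}=2b_i$. Since $5$ is odd, $b=0$ and then $a=0$. This proves (a).

For (b), take $e=\{4,0\}$, so that $a_4$ is no longer a variable, and again use $A(1,0)$. The seven triples not containing $e$ give, for some $b$,
\[
b_0=b_1=b_2=b,\qquad b_3=b_4=-b,\qquad a_0+a_1=a_1+a_2=a_2+a_3=2b.
\]
Let $Y_{13}=Y_{31}=1$ and let all other entries of $Y$ be zero. In $H_{\{1,3,k,l\}}$, the terms of odd degree in $A$ cancel under path reversal. The six undirected paths through the edge $\{1,3\}$ then give
\[
\tfrac12H_{\{1,3,k,l\}}=Q_{1kl}+Q_{3kl}+(A_{1k}-A_{3k})(A_{1l}-A_{3l}).
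\]
For $\{k,l\}=\{0,2\}$, the differential of the last product is $2(-a_0-b_3)-(a_1+a_2)=-2a_0$. For $\{k,l\}=\{2,4\}$, it is $2(-b_4-a_3)-(a_1+a_2)=-2a_3$. So $a_0=a_3=0$ on the kernel. As $a_2=a_0$ and $a_1=a_3$, all the variables vanish.
\end{proof}

\subsection{Uniqueness on three products}

The next lemma is the main step. For a $3\times3$ matrix $X$, write $f(X)=\one^\top X^{-1}\one$. The constants $m,m'$ are needed only for Theorem~\ref{thm:single}.

\begin{lemma}\label{lem:triangle}
Let $K,K'$ be complex $3\times3$ matrices with non-zero diagonal entries. Let $F\subseteq\C$ be a field containing these entries and two numbers $m,m'$. Suppose that
\begin{enumerate}
\item[(i)] the six off-diagonal entries of $K$ are algebraically independent over $F$;
\item[(ii)] $\acl(F,K_{ij},K_{ji})=\acl(F,K'_{ij},K'_{ji})$ for each pair $\{i,j\}$;
\item[(iii)] $m-f(K)=m'-f(K')$.
\end{enumerate}
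Then $m'=m$ and $K'\in\{K,K^\top\}$.
\end{lemma}
\begin{proof}
Let $X$ have the diagonal of $K$ and variable off-diagonal entries. Put $D(X)=\one^\top\operatorname{adj}(X)\one$, so that
\[
f(X)=D(X)/\det X,\qquad \det(X-\tau J)=\det X-\tau D(X).
\]
Both $D$ and $\det$ have degree at most one in each variable. The polynomial $D$ has total degree two. The polynomial $\det X$ is irreducible, because its top-degree part $X_{12}X_{23}X_{31}+X_{13}X_{32}X_{21}$ is. Thus $D/\det$ is in lowest terms, and $f$ is a non-constant M\"obius function of each variable when the others take general values.

\medskip\noindent\emph{Step 1: a functional equation.}
Each $K'_{ij}$ is a simple root of its minimal polynomial over $F(K_{ij},K_{ji})$. It therefore extends to a holomorphic function $X'_{ij}$ of $(X_{ij},X_{ji})$ on a small polydisc. Let $X'$ have these off-diagonal entries and the diagonal of $K'$.

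A non-zero holomorphic function that is algebraic over $F(X)$ satisfies an equation over $F[X]$ with non-zero constant term, so by (i) it cannot vanish at $X=K$. Hence (iii) extends to the identity
\begin{equation}\label{eq:functional}
f(X')=f(X)+\kappa,\qquad \kappa:=m'-m.
\end{equation}
By (i) and (ii), $X'_{ij}$ and $X'_{ji}$ are algebraically independent over $F$. So the Jacobian of $(X_{ij},X_{ji})\mapsto(X'_{ij},X'_{ji})$ is not identically zero.

\medskip\noindent\emph{Step 2: each entry of $X'$ depends on one entry of $X$.}
Write $(x,y)=(X_{12},X_{21})$ and $(\xi,\eta)=(X'_{12},X'_{21})$. Hold the other four variables fixed. By \eqref{eq:functional}, the map $(x,y)\mapsto(\xi,\eta)$ sends level curves of $f(X)$ to level curves of $f(X')$.

The level curve $f(X)=1/\tau$ is $\det Z=0$, where $Z=X-\tau J$. Taking the Schur complement of $Z_{33}$ shows that it is the hyperbola $(x-\alpha)(y-\beta)=\gamma$ with
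\[
\alpha=\tau+\frac{Z_{13}Z_{32}}{Z_{33}},\qquad
\beta=\tau+\frac{Z_{23}Z_{31}}{Z_{33}},\qquad
\gamma=\Bigl(Z_{11}-\frac{Z_{13}Z_{31}}{Z_{33}}\Bigr)\Bigl(Z_{22}-\frac{Z_{23}Z_{32}}{Z_{33}}\Bigr).
\]
For general $\tau$, the map from the other four variables to $(\alpha,\beta,\gamma)$ is dominant. Indeed, $\alpha$ and $\beta$ can be set independently, and replacing $(Z_{13},Z_{32})$ by $(tZ_{13},Z_{32}/t)$ changes $\gamma$ alone.

A general 2-jet $(x,y,y',y'')$ belongs to exactly one such hyperbola. Therefore, as $X$ ranges over an open set, the 2-jets of the level curves cover an open subset of $\C^4$. These curves and their images are graphs of M\"obius maps, so they satisfy the Schwarzian equation $y'''=3(y'')^2/(2y')$. We now use the classical computation of the symmetries of this equation.

Put $\Lambda=\xi_x\eta_y-\xi_y\eta_x$, $v=\xi_x+\xi_yy'$ and $w=\eta_x+\eta_yy'$. The chain rule gives
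\[
\frac{d\eta}{d\xi}=\frac wv,\qquad
\frac{d^2\eta}{d\xi^2}=\frac{\Lambda y''}{v^3}+c_0,\qquad
\frac{d^3\eta}{d\xi^3}=\frac{\Lambda y'''}{v^4}-\frac{3\Lambda\xi_y(y'')^2}{v^5}+c_1y''+c_2,
\]
where $c_0,c_1,c_2$ depend only on $(x,y,y')$. Substitute these into the Schwarzian equation for the image, eliminate $y'''$, and compare coefficients of $(y'')^2$:
\[
\frac{3\Lambda}{2y'v^4}-\frac{3\Lambda\xi_y}{v^5}=\frac{3\Lambda^2}{2v^5w},
\qquad\text{that is,}\qquad
(\xi_x-\xi_yy')(\eta_x+\eta_yy')=\Lambda y'.
\]
Since $y'$ varies freely, $\xi_x\eta_x=\xi_y\eta_y=0$ on an open set, and hence identically. As $\Lambda\not\equiv0$, either $\xi_y=\eta_x=0$ or $\xi_x=\eta_y=0$. Call the pair $\{1,2\}$ \emph{straight} in the first case and \emph{crossed} in the second. The same argument applies to the other two pairs.

\medskip\noindent\emph{Step 3: the one-variable maps are the identity.}
Varying one entry at a time in \eqref{eq:functional} shows that each of the six one-variable maps is a M\"obius transformation. Let $q(X)$ be the product of their denominators. Then $q\det X'$ and $qD(X')$ are polynomials of degree at most one in each variable. Since $(D+\kappa\det)/\det$ is in lowest terms and $\det X$ involves every variable, there is a constant $c\ne0$ with
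\begin{equation}\label{eq:prop}
q(X)\det X'=c\det X,\qquad q(X)D(X')=c\bigl(D(X)+\kappa\det X\bigr).
\end{equation}

Choose two variables, regard $\det X$ as a polynomial in the other four, and take the span of its coefficients. Because the diagonal is non-zero, this span is
\[
\langle1,X_{12},X_{13}\rangle\ \text{ for }X_{12},X_{13},
\qquad
\langle1,X_{12},X_{31},X_{12}X_{31}\rangle\ \text{ for }X_{12},X_{31}.
\]
Substituting a M\"obius map for a variable $z$ and clearing the denominator acts invertibly on $\langle1,z\rangle$, so it preserves the dimension of such a span. If $\{1,2\}$ were straight and $\{1,3\}$ crossed, the first identity in \eqref{eq:prop} would equate the dimensions three and four. By symmetry, all three pairs are of the same type. Transposing $K'$ if necessary, we may assume that they are straight.

Write $X'_{12}=h/k$ and $X'_{13}=h'/k'$, where $h,k$ are affine in $X_{12}$ and $h',k'$ are affine in $X_{13}$. Comparing the spans gives $\langle kk',hk',kh'\rangle=\langle1,X_{12},X_{13}\rangle$. One of $h,k$ is non-constant, and neither $hk'$ nor $kk'$ has an $X_{12}X_{13}$ term. So $k'$ is constant. By symmetry all six maps are affine, say $X'_{ij}=s_{ij}X_{ij}+t_{ij}$, and we may take $q=1$.

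Comparing total degrees in the second identity of \eqref{eq:prop} now gives $\kappa=0$. Therefore
\[
\det(X'-\tau J)=c\det(X-\tau J)\qquad\text{for all }\tau.
\]
The coefficients of $X_{12}X_{23}X_{31}$ and $X_{12}X_{23}$ give $s_{12}s_{23}s_{31}=c$ and $s_{12}s_{23}(t_{31}-\tau)=-c\tau$. Hence $s_{31}=1$ and $t_{31}=0$. By symmetry all six maps are the identity, and $c=1$. Finally, the coefficient of $X_{12}X_{21}$ gives $K'_{33}=K_{33}$, and likewise for the rest of the diagonal.
\end{proof}

\subsection{Combining the triples}\label{sec:combine}

Let $K$ be generic, and let $K'$ be regular with the same data. The singletons show that $K$ and $K'$ have the same diagonal. Let $F$ be the field that it generates.

Suppose $n\ge6$, and let $U$ be a set of five products. By Lemma~\ref{lem:five}(a), the $25$ common data values on $U$ are algebraically independent. They lie in both $\Q(K_U)$ and $\Q(K'_U)$, and each of these fields is generated by $25$ numbers. Hence $\acl(K_U)=\acl(K'_U)$. It follows that $\acl(K)=\acl(K')$, so $K'$ is generic too. Every pair is the intersection of the five-element sets containing it, so (F2) gives
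\begin{equation}\label{eq:local}
\acl(F,K_{ij},K_{ji})=\acl(F,K'_{ij},K'_{ji})\qquad\text{for all }i\ne j.
\end{equation}

Suppose $n=5$. The $23$ functions in Lemma~\ref{lem:five}(b) come from sets of size at most four. They involve only the $23$ entries left after deleting the two off-diagonal entries of $e$. By the same count, these entries of $K$ and of $K'$ have the same algebraic closure. Again $K'$ is generic, and intersecting over the nine pairs $e\ne\{i,j\}$ gives \eqref{eq:local}.

In both cases, Lemma~\ref{lem:triangle} with $m=m'=0$ shows that $K'_T\in\{K_T,K_T^\top\}$ for every triple $T$. Since $K_{ij}\ne K_{ji}$, two triples that share a pair make the same choice. Any two triples are joined by a chain of such overlaps, so $K'\in\{K,K^\top\}$.

\subsection{Recovery and the number of assortments}\label{sec:alg}

Let $K$ be a generic $6\times6$ matrix, and let $E$ be the field generated by its $41$ data values. The extension $\Q(K)/E$ is finite by Lemma~\ref{lem:five}(a). Every embedding of $\Q(K)$ into $\C$ that fixes $E$ sends $K$ to a regular matrix with the same data, and hence to $K$ or $K^\top$. So every rational function of $K$ that is invariant under transposition lies in $E$.

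In particular, $\sigma_{ij}$ and $\delta_{ij}$ are rational functions of the $41$ values. These functions depend neither on $n$ nor on the generic model, and can be found once by elimination. Since $\sqrt{\delta_{12}}=\pm(K_{12}-K_{21})\neq0$, Algorithm~\ref{alg} computes $\hat K\in\{K,K^\top\}$. It uses at most $41\binom n2$ assortments, and its cost is dominated by one matrix inversion. This completes part (a).

\subsection{Sharpness}

For (c), note that the Jacobian of the data map has maximal rank at a generic $K$, and so has constant rank nearby. If there are fewer than $n^2$ assortments, the real fiber through $K$ is locally a manifold of positive dimension. Its points near $K$ are admissible. The two special cases follow from $2^n-1<n^2$ for $2\le n\le4$, and from $n+\binom n2<n^2$.

It remains to prove the negative statement in (b). Let all off-diagonal entries of $Y$ equal $-2$, and put
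\[
B_1=Y+A(1,0),\qquad B_2=Y+A\bigl(1/\sqrt5,\,-2/\sqrt5\bigr).
\]
By \eqref{eq:circ}, $H_S(B_1)=H_S(B_2)$ for $|S|=2,3$. The discrete Fourier transform splits the Jacobian in \eqref{eq:circ} into $2\times2$ blocks indexed by the fifth roots of unity $\omega$. Their determinants are
\[
(\alpha^2-\beta^2)(1+\omega)(1+\omega^2)+4\alpha\beta\omega^4=
\begin{cases}4(\alpha^2+\alpha\beta-\beta^2),&\omega=1,\\ \omega^4(\beta^2+4\alpha\beta-\alpha^2),&\omega\ne1.\end{cases}
\]
None of them vanishes at $B_2$.

By \eqref{eq:limit} and the implicit function theorem, for small $\varepsilon>0$ there is a real $B_2(\varepsilon)\to B_2$ such that $K_1=6(I-\varepsilon B_1)$ and $K_2=6(I-\varepsilon B_2(\varepsilon))$ have the same $25$ data values. Moreover, the data map is a local diffeomorphism at $K_2$. Both matrices are admissible, because their inverses have the form $\frac16(I+\varepsilon B+O(\varepsilon^2))$ with off-diagonal entries of $B$ at most $-1$. Also $K_2\notin\{K_1,K_1^\top\}$. So every $K$ near $K_1$ shares its data with an admissible matrix near $K_2$, which is neither $K$ nor $K^\top$. \qed

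\section{Proof of Theorem~\ref{thm:single}}

If $r\le2$ or $r\ge n-2$, then $\binom nr<n^2$ and Theorem~\ref{thm:small}(c) applies. For $n\ge39$, the two ranges in Theorem~\ref{thm:single} cover all other $r$. We prove identification in these ranges, again in matrix form.

\subsection{Assortments of size three}

The reduction from size $r$ to size three introduces an unknown additive constant, so we include it from the start.

\begin{lemma}\label{lem:three}
Let $m$ and the entries of $K$ be algebraically independent. Let $E$ be the field generated by the numbers $m-f_T(K)$ with $|T|=3$.
\begin{enumerate}
\item[(a)] If $n\ge22$, then $\acl(E)=\acl(m,K)$.
\item[(b)] If $n\ge23$, $K'$ is regular, and $m'-f_T(K')=m-f_T(K)$ for all triples $T$, then $m'=m$ and $K'\in\{K,K^\top\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), it suffices to take $n=22$. Choose a transcendence basis of $\Q(m,K)$ over $E$, send it to numbers that are algebraically independent over $\Q(m,K)$, and extend this to an embedding into $\C$ that fixes $E$. The image $(m',K')$ of $(m,K)$ is generic and has the same data. By construction, every number in both $\Q(m,K)$ and $\Q(m',K')$ is algebraic over $E$.

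Let $W$ consist of $m$, the diagonal of $K$, and the entries in rows or columns $1$ and $2$. It has $105$ elements. Define $W'$ in the same way from $(m',K')$, and put $F=\Q(W,W')$. The $20$ numbers $m-f_{\{1,2,i\}}(K)$ lie in both $\Q(W)$ and $\Q(W')$. They are algebraically independent, since each depends on a diagonal entry that the others do not involve. So $F$ has transcendence degree at most $85$ over $\Q(W)$.

The other $380$ entries of $K$ are algebraically independent over $\Q(W)$. Hence some set of all but at most $85$ of them is algebraically independent over $F$. Among the $190$ pairs in $\{3,\dots,22\}$, at least $105$ have both their entries in this set. Mantel's theorem says that a triangle-free graph on $20$ vertices has at most $100$ edges. So three of these pairs form a triple $T$, and $K_T$ satisfies hypothesis (i) of Lemma~\ref{lem:triangle}.

To check hypothesis (ii), let $i,j\ge3$ be distinct. We have $\partial f_S/\partial K_{ij}=-(\one^\top K_S^{-1})_i(K_S^{-1}\one)_j$. Consider the matrix obtained from $I$ by setting its $(1,i)$ entry to $\frac12$. There, the gradients of $f_{\{1,i,j\}}$ and $f_{\{2,i,j\}}$ in $(K_{ij},K_{ji})$ are $-(\frac12,1)$ and $-(1,1)$, which are independent. By (F1), applied to both generic points,
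\[
\acl(F,K_{ij},K_{ji})=\acl\bigl(F,\,m-f_{\{1,i,j\}}(K),\,m-f_{\{2,i,j\}}(K)\bigr)=\acl(F,K'_{ij},K'_{ji}).
\]
Lemma~\ref{lem:triangle} now gives $m'=m$ and $K'_T\in\{K_T,K_T^\top\}$. Thus $m$ and the entries of $K_T$ lie in both fields, and are algebraic over $E$. Relabeling the products preserves $E$, so the same holds for every entry of $K$.

For (b), argue as in Section~\ref{sec:combine}. Part (a) and a count of generators give $\acl(m,K_U)=\acl(m',K'_U)$ whenever $|U|=22$. So $(m',K')$ is generic. Since $n\ge23$, (F2) gives the same equality for $|U|=1,2$. Apply Lemma~\ref{lem:triangle} to every triple, with $F=\acl(m,K_{11},\dots,K_{nn})$, and combine the triples as before.
\end{proof}

\subsection{Assortments of other sizes}

Let $M=\left(\begin{smallmatrix}m&a^\top\\ b&Z\end{smallmatrix}\right)$ be indexed by $\{0\}\cup\cN$, with $Z$ regular. For $S\subseteq\cN$, put
\[
\phi_S(M)=\frac{\det M_{S\cup\{0\}}}{\det M_S}=m-a_S^\top Z_S^{-1}b_S .
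\]
These numbers are unchanged when rows or columns in $\cN$ are rescaled. If $a$ and $b$ have no zero entries, then $\phi_S(M)=m-f_S(K)$ with $K_{ij}=Z_{ij}/(b_ia_j)$.

\begin{lemma}\label{lem:pivot}
Let $M$ be generic, let $M'_{\cN}$ be regular, and let $C,U\subseteq\cN$ with $|U|\ge23$. If $\phi_{C\triangle T}(M)=\phi_{C\triangle T}(M')$ for all triples $T\subseteq U$, then $\phi_{C\triangle S}(M)=\phi_{C\triangle S}(M')$ for all $S\subseteq U$.
\end{lemma}
\begin{proof}
The principal pivot transform $M\mapsto M^C$ is a birational involution, defined when $M_C$ is invertible. It satisfies Tucker's identity $\det(M^C)_V=\det M_{V\triangle C}/\det M_C$ for every index set $V$ \citep[see][]{Tsa}. So it preserves genericity and the regularity of the block indexed by $\cN$, and $\phi_S(M^C)=\phi_{C\triangle S}(M)$. After pivoting and restricting, we may assume that $C=\emptyset$ and $U=\cN$.

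By Lemma~\ref{lem:three}(a), the common values on triples have transcendence degree $n^2+1$. Rescale $M'$ so that every entry of $a'$ and $b'$ is $0$ or $1$. If some $a'_j$ or $b'_j$ were zero, we could rescale column or row $j$ to make $Z'_{jj}=1$ as well. The values would then lie in a field generated by $n^2$ numbers, which is impossible. Hence $a'=b'=\one$, and Lemma~\ref{lem:three}(b) gives the claim.
\end{proof}

Now let $K$ be generic and $K'$ regular, with $f_S(K)=f_S(K')$ for $|S|=r$. Border both matrices with $m=1$ and $a=b=\one$. Multiply the $n+1$ rows and the $n$ columns in $\cN$ by new independent transcendental numbers, using the same numbers for both matrices. The resulting $M$ is generic, and $\phi_S(M)$ and $\phi_S(M')$ are the same non-zero multiple of $1-f_S(K)$ and $1-f_S(K')$, respectively.

If $3\le r\le n-20$, apply Lemma~\ref{lem:pivot} with any $C$ of size $r-3$ and $U=\cN\setminus C$. The data then agree on all sets of size at least $r-3$. Repeating this with $r-1,r-2,\dots,3$ in place of $r$ gives agreement on all sets. If $20\le r\le n-3$, take $C=U$ to be any set of size $r+3$. The data then agree on all sets of size at most $r+3$. In either case, Section~\ref{sec:combine} shows that $K'\in\{K,K^\top\}$. \qed

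\section{Proofs of Theorem~\ref{thm:revenue} and Proposition~\ref{prop:logit}}

\subsection{Expected revenues}

Let $P=\diag(p)$. By Lemma~\ref{lem:kernel}, $R(S)=\one^\top K_S^{-1}p_S=f_S(P^{-1}K)$. For almost every model, $P^{-1}K$ is generic. If a model with kernel $K'$ has the same revenues on the family, then the matrix forms of Theorems~\ref{thm:small} and~\ref{thm:single} give $P^{-1}K'\in\{P^{-1}K,\,K^\top P^{-1}\}$. So all revenues agree, and either $K'=K$ or $K'=PK^\top P^{-1}$.

In the second case, Equation~\eqref{eq:recover} gives
\[
\lambda'_i=\frac{(Lp)_i}{p_i}=\frac{u_i}{p_i}\Bigl(p_i-\sum_{j\in\cN}\rho_{ij}p_j\Bigr).
\]
These numbers must be non-negative. With $p_0=0$, the price of the current state of the true chain is then a supermartingale. Optional stopping gives $R(S)\le\sum_i\lambda_ip_i=R(\cN)$ for every $S$. \qed

\subsection{Logit models}

We use the classical formula for the sum of the entries of an inverse Cauchy matrix \citep[Section 1.2.3]{Knuth}. For real numbers $b_1,\dots,b_n$, put
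\[
K_{ij}=1+\frac1{w_j+b_i-b_j}.
\]
As all the differences $|b_i-b_j|$ tend to infinity, $K$ tends to $J+\diag(w)^{-1}$. The inverse of this limit is $\diag(w)-ww^\top/(1+\one^\top w)$, so the limit is admissible. Hence $K$ is admissible whenever the $b_i$ are far enough apart. Since $K$ determines their differences, we obtain an $(n-1)$-dimensional family of positive models.

Fix $S$, let $w(S)=\sum_{i\in S}w_i$, and expand in partial fractions:
\[
\prod_{i\in S}\frac{z+b_i-w_i}{z+b_i}=1-\sum_{i\in S}\frac{x_i}{z+b_i}.
\]
The expansion at $z=\infty$ gives $\sum_ix_i=w(S)$. Setting $z=w_j-b_j$ for $j\in S$ gives $\sum_ix_i/(w_j+b_i-b_j)=1$. Thus $x^\top K_S=(1+w(S))\one^\top$, and $f_S(K)=w(S)/(1+w(S))$. \qed

\section{Discussion}

Conversion rates determine the entire substitution pattern of a generic MCCM except for its direction in time. A single product-level observation settles that as well: $\pi(1,\{1,2\})=(K_{22}-K_{21})/\det K_{\{1,2\}}$ differs between a generic model and its reversal. Revenue data already determine the optimal assortment under any constraint.

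Three questions remain. First, the constant $39$ comes from a crude use of Mantel's theorem, whereas counting equations for $r=3$ requires only $n\ge9$. Second, Proposition~\ref{prop:logit} exhibits exceptional models but does not classify them. Third, our results concern exact probabilities. Algorithm~\ref{alg} is smooth at generic data, so applying it to empirical conversion rates gives the usual square-root rate for each fixed generic model. But we have not written out its rational functions or bounded their conditioning, and Proposition~\ref{prop:logit} rules out a guarantee that is uniform near the logit model. We do not know how many more customers are needed when only one bit is recorded for each.

\end{document}
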